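# SHARP STABILITY ESTIMATES FOR PARAMETRIC CONTROLLED NONLINEAR EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the values of optimal control and min-max problems for evolution equations, strongly monotone of order $p\ge2$, react to $G$-perturbations of the operator. For operators Hölder continuous in time, finite-energy initial states, square integrable forcing and Lipschitz costs, we prove a Hölder estimate for the value in terms of the distance between the stationary solution operators. The exponent is the best possible; in one borderline case the upper bound also contains a logarithm. With Lipschitz dependence on time and no modulus of continuity in the state, the exponent is $p/(6p-4)$. For costs convex in the control we also prove continuity of the value without equicontinuity in time. If the stationary problems converge at rate $\delta_n$, it suffices that the oscillation of the operators over time lags $\delta_n^2$ tends to zero, and this scale cannot be shortened.

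*Key words and phrases:* evolution triple, monotone operator, $G$-convergence, value function, Hölder stability, homogenization.

## 1. Introduction

Let $T=[0,b]$ and let $(X,H,X^*)$ be an evolution triple. For $\lambda$ in a metric space $E$, consider the system

$$\dot x(t)+A(t,x(t),\lambda)=f(t,x(t),\lambda)u(t),\qquad x(0)=x_0(\lambda),\qquad u(t)\in U(t)\ \text{a.e.}\tag{1}$$

Write $S_U$ for the set of admissible controls, $x(\lambda,u)$ for the state, and

$$J(\lambda,u)=\int_0^bL(t,x(\lambda,u)(t),\lambda,u(t))\,dt$$

for the cost. When the parameter is only known to lie in a set $F\subseteq E$, the problem is

$$v(F)=\inf_{u\in S_U}\sup_{\lambda\in F}J(\lambda,u).\tag{$P$}$$

The choice $F=E$ gives the min-max problem of Papageorgiou [10], and $m_1(\lambda)=v(\{\lambda\})$ is his parametric value.

Theorem 4 of [10] asserts that $m_1$ is continuous if the strongly monotone operators $A(t,\cdot,\lambda)$ depend $G$-continuously on $\lambda$ for each $t$, and

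$$\|A(t+\tau,x,\lambda)-A(t,x,\lambda)\|_*\le O(\tau)(1+\|x\|^{p-1})\quad\text{uniformly in }\lambda.\tag{2}$$

Its proof rests on a theorem of Kolpakov [8]. Continuity of the value was later established for evolution inclusions by Papageorgiou–Rădulescu–Repovš [11], and for coupled inclusions by Du–Mordukhovich–Zeng [6]. These continuity theorems give no rate.

Equicontinuity in time is also the usual condition under which parabolic and elliptic $G$-limits are identified (Colombini–Spagnolo [5], Pankov [9], Svanstedt [12]). Faster oscillations have been treated under structural assumptions such as periodicity (Bensoussan–Lions–Papanicolaou [3], and [9]). Rates are known for linear periodic equations (Geng–Shen [7]), and for autonomous contraction semigroups in terms of graph distances (Attouch–Moudafi–Riahi [1]).

We improve the stability theorem of [10] in two ways, neither of which uses periodicity or a differential structure.

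*The best Hölder exponent.* Suppose that $A$ is $\alpha$-Hölder in $t$ and $\gamma$-Hölder in $x$, where $\gamma=0$ imposes nothing beyond the growth bound. Put

$$\nu=\max\Big\{\frac{p-1}{\alpha},\,2p-1-\gamma\Big\},\qquad \theta=\frac{p}{2(\nu+p-1-\gamma)}.\tag{3}$$

Assume that $x_0\in X$, that $f$ is square integrable in $t$, and that $L$ is Lipschitz in $x$. If the stationary solution operators move by $d$, in the distance (9) below, then the states and the values move by at most $Cd^\theta$ (Theorem 8). For every $p,\alpha,\gamma$ this exponent is the best possible in the class (Theorem 9). For the operators of [10], with $O(\tau)=C\tau$, it equals $p/(6p-4)$.

In the *borderline case* $p=2$, $\gamma=1$, $\alpha\ge\frac12$, our bound has an extra factor $\log(e+1/d)$. We do not decide whether that factor is needed.

*Continuity without (2).* We replace (2) by a weaker condition on the stationary correctors (Theorem 4). For Hölder continuous, homogeneous potential operators whose stationary problems converge, this condition is also necessary (Theorem 5). It holds if the stationary problems converge at rate $\delta_n$ and the oscillation of the operators over time lags $\delta_n^2$ tends to zero (Proposition 2).

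The last section treats a nonperiodic homogenization problem and shows that the scale $\delta_n^2$ is sharp.

## 2. Preliminaries

Let $X$ be a separable reflexive Banach space, embedded densely and compactly in a Hilbert space $H$. The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$, the duality is $\langle\cdot,\cdot\rangle$, and the inner product is $(\cdot,\cdot)$. Fix $2\le p<\infty$ and $q=p/(p-1)$. Let

$$W=\{x\in L^p(T,X):\dot x\in L^q(T,X^*)\},\qquad \|x\|_W^2=\|x\|_{L^p(T,X)}^2+\|\dot x\|_{L^q(T,X^*)}^2.$$

This space is reflexive. It embeds continuously in $C(T,H)$ and compactly in $L^p(T,H)$, and integration by parts is valid in it (Zeidler [13], Chapter 23).

Let $\mathcal M(c_1,c_2)$ be the class of maps $A:T\times X\to X^*$, measurable in $t$ and hemicontinuous in $x$, such that

$$\langle A(t,x)-A(t,y),x-y\rangle\ge c_1\|x-y\|^p,\qquad \|A(t,x)\|_*\le c_2(1+\|x\|^{p-1}).\tag{4}$$

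Each $A(t,\cdot)$ is demicontinuous and bijective ([13], Chapter 26). By (4), its inverse $R_A(t)$ satisfies

$$c_1\|R_A(t)h-R_A(t)h'\|^{p-1}\le\|h-h'\|_*,\qquad c_1\|R_A(t)h\|^{p-1}\le c_2+\|h\|_*,\tag{5}$$

$$c_1\|R_A(t)h-w\|^{p-1}\le\|A(t,w)-A(s,w)\|_*\quad\text{for }w=R_A(s)h.\tag{6}$$

The map $t\to R_A(t)h$ has a measurable graph, so it is Lebesgue measurable.

For $g\in L^q(T,X^*)$ and $x_0\in H$, the problem $\dot x+A(t,x)=g$, $x(0)=x_0$ has a unique solution in $W$ ([13], Theorem 30.A). The energy inequality bounds its norm in terms of $c_1,c_2$ and the norms of the data. For two solutions $x,x'$ with right-hand sides $g,g'$, monotonicity gives

$$|x(t)-x'(t)|\le|x(0)-x'(0)|+\int_0^t|g-g'|\,ds\quad\text{if }g-g'\in L^1(T,H),\tag{7}$$

$$c_1\|x-x'\|_{L^p(T,X)}^{p-1}\le\|g-g'\|_{L^q(T,X^*)}\quad\text{if }x(0)=x'(0).\tag{8}$$

Recall that $A_n(t,\cdot)$ $G$-converges to $A(t,\cdot)$ if $R_{A_n}(t)h\to R_A(t)h$ weakly in $X$ for all $h\in X^*$. We measure this convergence by

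$$d(A,B)=\sup_{t\in T}\ \sup_{h\in H}\frac{|R_A(t)h-R_B(t)h|}{1+|h|},\tag{9}$$

which is finite by (5). For linear operators it equals $\sup_t\|R_A(t)-R_B(t)\|_{\mathcal L(H)}$, the quantity controlled by the operator error estimates of homogenization theory.

**Remark.** Let $p>2$, or let $p=2$ and the operators be positively homogeneous. In a subclass of $\mathcal M(c_1,c_2)$ satisfying (2), $d(A_n,A)\to0$ is equivalent to $G$-convergence at every $t$. Indeed, balls of $H$ are compact in $X^*$, so (5) and (6) make pointwise convergence uniform in $t$ and in $|h|\le r$. Large $h$ are handled by homogeneity, or by the bound $O(|h|^{q-2})$ for the quotient in (9). The converse follows from (5) by density.

For $\zeta\in L^p(T,X)$, extended by zero to $\mathbf R$, define

$$[\zeta]=\sup\Big\{\int_0^b\langle\dot\varphi,\zeta\rangle\,dt:\ \|\varphi\|_W\le1,\ \varphi(0)=\varphi(b)=0\Big\},$$

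$$\omega(\zeta,\tau)=\sup_{0<s\le\tau}\|\zeta(\cdot+s)-\zeta\|_{L^p(\mathbf R,X)}.$$

Then $[\zeta]\le\|\zeta\|_{L^p(T,X)}$, and $[\zeta]\le\|\dot\zeta\|_{L^q(T,X^*)}$ when $\zeta\in W$. We use the notation

$$\Delta_s\zeta(t)=\zeta(t+s)-\zeta(t),\qquad \zeta^\tau(t)=\frac1\tau\int_t^{t+\tau}\zeta(s)\,ds.$$

**Lemma 1.** *For all $\tau>0$ we have $[\zeta]\le\omega(\zeta,\tau)+\tau^{-1/2}\|\zeta\|_{L^2(T,H)}$.*

**Proof.** Extend an admissible $\varphi$ by zero. Since $\Delta_\tau\varphi(t)=\int_t^{t+\tau}\dot\varphi$,

$$\int_{\mathbf R}|\Delta_\tau\varphi|^2dt\le2\tau\|\dot\varphi\|_{L^q(T,X^*)}\|\varphi\|_{L^p(T,X)}\le\tau.$$

By Fubini's theorem,

$$\int_{\mathbf R}\langle\dot\varphi,\zeta^\tau\rangle\,dt=\frac1\tau\int_{\mathbf R}(\varphi(t)-\varphi(t-\tau),\zeta(t))\,dt\le\tau^{-1/2}\|\zeta\|_{L^2(T,H)}.$$

Finally, $\|\zeta-\zeta^\tau\|_{L^p(\mathbf R,X)}\le\omega(\zeta,\tau)$. Q.E.D.

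## 3. Main results

The control space $Y$ is a separable reflexive Banach space. We write $A_\lambda=A(\cdot,\cdot,\lambda)$ and $R_\lambda=R_{A_\lambda}$. In all hypotheses, constants and majorants need be uniform only for $\lambda$ in compact subsets of $E$.

$H(A)$: $A_\lambda\in\mathcal M(c_1,c_2)$.

$H(G)$: if $\lambda_n\to\lambda$ and $h\in X^*$, the correctors $\zeta_n^h(t)=R_{\lambda_n}(t)h-R_\lambda(t)h$ satisfy

1. $\zeta_n^h\to0$ in $L^2(T,H)$;
2. $[\zeta_n^h]\to0$.

$H(f)$: $f:T\times H\times E\to\mathcal L(Y,H)$ satisfies

1. $t\to f(t,x,\lambda)u$ is measurable;
2. $\|f(t,x,\lambda)\|_{\mathcal L}\le a_r(t)$ for $|x|\le r$, with $a_r\in L^q(T)$;
3. $\|f(t,x,\lambda)-f(t,y,\lambda)\|_{\mathcal L}\le k(t)|x-y|$, with $k\in L^1(T)$;
4. $\lambda\to f(t,x,\lambda)^*h$ is continuous for each $h\in H$.

$H(U)$: $U$ is a measurable multifunction with nonempty closed convex values in the ball of radius $M$ of $Y$.

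$H_0$: $x_0:E\to H$ is continuous.

$H(L)$: $L:T\times H\times E\times Y\to\mathbf R$ is measurable, and

1. $L(t,\cdot,\cdot,\cdot)$ is sequentially lower semicontinuous, with $Y$ carrying its weak topology;
2. $L$ is continuous in $(x,\lambda)$ and convex in $u$;
3. $|L(t,x,\lambda,u)|\le\psi_r(t)$ for $|x|\le r$ and $\|u\|_Y\le M$, with $\psi_r\in L^1(T)$.

With the weak$^*$ topology of $L^\infty(T,Y)$, the set $S_U$ is nonempty, compact and metrizable. Picard iteration based on (7) gives a unique state $x(\lambda,u)\in W$. By (7) and Gronwall's inequality, the states are bounded in $C(T,H)$, and hence in $W$, when $\lambda$ ranges over a compact set.

By (5), it suffices to verify $H(G)$ for $h$ in a dense set. We begin with a practical test. Put

$$\Omega_\lambda(\tau)=\sup_{0<s\le\tau}\int_0^{b-s}\sup_{x\in X}\frac{\|A_\lambda(t+s,x)-A_\lambda(t,x)\|_*}{1+\|x\|^{p-1}}\,dt.$$

By demicontinuity, the inner supremum may be taken over a countable dense set.

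**Proposition 2.** *Let $H(A)$ hold and $\lambda_n\to\lambda$. Suppose that for each $h$ in a dense subset of $X^*$ there are positive numbers $\delta_n\to0$ with*

$$\|\zeta_n^h\|_{L^2(T,H)}=O(\delta_n),\qquad\Omega_{\lambda_n}(\delta_n^2)\to0.\tag{10}$$

*Then both conditions in $H(G)$ hold along this sequence.*

**Proof.** By (5) and (6), $\omega(R_{\lambda_n}(\cdot)h,\tau)^p\le C(\Omega_{\lambda_n}(\tau)+\tau)$. Translations of the fixed function $R_\lambda(\cdot)h$ are continuous in $L^p$. Hence $\omega(\zeta_n^h,\delta_n^2)\to0$. For a positive integer $N$, Lemma 1 with $\tau=N\delta_n^2$ gives

$$[\zeta_n^h]\le N\omega(\zeta_n^h,\delta_n^2)+CN^{-1/2}.$$

Let $n\to\infty$ and then $N\to\infty$. Q.E.D.

In particular, the operator hypotheses of [10] imply $H(G)$: take $\delta_n=\|\zeta_n^h\|_{L^2(T,H)}+1/n$ and use (2).

The next proof combines the oscillating test functions of Murat and Tartar with Minty's argument.

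**Proposition 3.** *If $H(A)$, $H(G)$, $H(f)$, $H(U)$ and $H_0$ hold, then $(\lambda,u)\to x(\lambda,u)$ is continuous from $E\times S_U$ into $L^p(T,H)$.*

**Proof.** Let $(\lambda_n,u_n)\to(\lambda,u)$ and $x_n=x(\lambda_n,u_n)$. Along a subsequence, $x_n\to x$ weakly in $W$, strongly in $L^p(T,H)$, and a.e. in $H$. Also $x(0)=x_0(\lambda)$.

For $\psi\in L^p(T,H)$, dominated convergence gives $f(\cdot,x_n,\lambda_n)^*\psi\to f(\cdot,x,\lambda)^*\psi$ in $L^1(T,Y^*)$. Therefore $g_n=f(\cdot,x_n,\lambda_n)u_n$ converges weakly in $L^q(T,H)$ to $g=f(\cdot,x,\lambda)u$. It follows that $\chi_n=A_{\lambda_n}(\cdot,x_n)=g_n-\dot x_n$ converges weakly in $L^q(T,X^*)$ to $\chi=g-\dot x$.

Fix $h\in X^*$ and $0\le\phi\in C_c^\infty(0,b)$. Then

$$\int\phi\langle\chi_n,x_n\rangle=\int\phi\,(g_n,x_n)+\frac12\int\dot\phi\,|x_n|^2\longrightarrow\int\phi\langle\chi,x\rangle.$$

The correctors are bounded in $L^\infty(T,X)$. So they tend to zero strongly in $L^p(T,H)$ and weakly in $L^p(T,X)$. Since $\phi x_n$ is bounded in $W$, $H(G)(2)$ gives

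$$\int\phi\langle\chi_n,\zeta_n^h\rangle=\int(\phi g_n+\dot\phi x_n,\zeta_n^h)-\int\Big\langle\frac{d}{dt}(\phi x_n),\zeta_n^h\Big\rangle\longrightarrow0.$$

We can therefore pass to the limit in the monotonicity inequality

$$\int\phi\langle\chi_n-h,\ x_n-R_\lambda(\cdot)h-\zeta_n^h\rangle\ge0.$$

This yields $\langle\chi(t)-h,x(t)-R_\lambda(t)h\rangle\ge0$ a.e. By separability and (5), one null set serves for all $h$. Taking $h=\chi(t)-sh'$ with $h'$ arbitrary and $s\downarrow0$, we get $x(t)=R_\lambda(t)\chi(t)$. Thus $x=x(\lambda,u)$, and the whole sequence converges. Q.E.D.

**Theorem 4.** *If $H(A)$, $H(f)$, $H(U)$, $H_0$ and $H(L)$ hold, then the infimum in $(P)$, possibly $+\infty$, is attained for every nonempty $F\subseteq E$. If $H(G)$ also holds, then $v$ is continuous on the nonempty compact subsets of $E$ with the Hausdorff metric. In particular, $m_1$ is then continuous.*

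**Proof.** Assume $H(G)$. We first show that $J$ is lower semicontinuous, by the classical lower closure argument (cf. Balder [2]).

Let $(\lambda_n,u_n)\to(\lambda,u)$, with states $x_n,x$, and put $l_n=L(\cdot,x_n,\lambda_n,u_n)$. Pass to a subsequence realizing $\liminf\int l_n$, along which $x_n\to x$ a.e. and $l_n\to l$ weakly in $L^1(T)$. By Mazur's lemma, suitable convex combinations of the tails of $(u_n,l_n)$ converge a.e. to $(u,l)$.

Fix $t$ outside the exceptional null sets, and let $\pi$ be a continuous affine minorant of $L(t,x(t),\lambda,\cdot)$. Weak compactness of balls in $Y$ and $H(L)(1)$ give $\liminf(l_n(t)-\pi(u_n(t)))\ge0$. Hence $l(t)\ge\pi(u(t))$. Taking the supremum over $\pi$ and integrating, we obtain $J(\lambda,u)\le\liminf J(\lambda_n,u_n)$.

For a constant sequence $\lambda_n$, hypothesis $H(G)$ is trivially satisfied. So even without $H(G)$, each $J(\lambda,\cdot)$ is lower semicontinuous on the compact set $S_U$. The same is true of their supremum over $F$, which proves existence.

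Now let $F_n\to F$ be compact sets, and let $u_n$ be optimal for $F_n$. Along a subsequence realizing $\liminf v(F_n)$, we may assume $u_n\to u$. Each $\lambda\in F$ is a limit of points $\lambda_n\in F_n$, so $J(\lambda,u)\le\liminf v(F_n)$. Hence $v(F)\le\liminf v(F_n)$.

Conversely, let $\hat u$ be optimal for $F$. By Proposition 3 and dominated convergence, $J(\cdot,\hat u)$ is continuous. Therefore

$$v(F_n)\le\max_{F_n}J(\cdot,\hat u)\longrightarrow\max_FJ(\cdot,\hat u)=v(F).$$

Q.E.D.

For the remaining results we introduce Hölder conditions, with $0<\alpha\le1$ and $0\le\gamma\le1$.

$H(A)_1$: $H(A)$ holds, and

1. $\|A_\lambda(t,x)-A_\lambda(s,x)\|_*\le c_3|t-s|^\alpha(1+\|x\|^{p-1})$;
2. $\|A_\lambda(t,x)-A_\lambda(t,y)\|_*\le c_3(1+\|x\|+\|y\|)^{p-1-\gamma}\|x-y\|^\gamma$.

For $\gamma=0$ the second condition follows from (4). By Hölder's inequality, the second condition implies

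$$\|A_\lambda(\cdot,x)-A_\lambda(\cdot,y)\|_{L^q(X^*)}\le C\|x-y\|_{L^p(X)}^\gamma\tag{11}$$

on bounded subsets of $L^p(X)$, for any finite measure in $t$.

Our next theorem shows that $H(G)(2)$ is the exact replacement for (2) for operators of $p$-Laplace type.

**Theorem 5.** *Assume $H(A)$, $H(G)(1)$, and $H(A)_1(2)$ with $\gamma>0$. Suppose that each $A_\lambda(t,\cdot)$ is the Gâteaux derivative of a positively $p$-homogeneous functional $\Phi_\lambda(t,\cdot)$. If $m_1$ is continuous for all $\lambda$-independent data satisfying $H(f)$, $H(U)$, $H_0$ and $H(L)$, then $H(G)(2)$ holds.*

**Proof.** Let $\lambda_n\to\lambda$. Denote by $y_n[g]$ and $y[g]$ the solutions for $A_{\lambda_n}$ and $A_\lambda$ with right-hand side $g$ and initial value $0$. For $g\in L^\infty(T,H)$, choose

$$Y=\mathbf R,\quad U=\{1\},\quad fu=ug(t),\quad x_0=0,\quad L=|x-y[g](t)|^2.$$

Continuity of $m_1$ gives $y_n[g]\to y[g]$ in $L^2(T,H)$. By (8) and density, this holds for all $g\in L^q(T,X^*)$. By boundedness, the convergence is also weak in $W$.

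Fix $x\in C_c^\infty((0,b),X)$ and put

$$\chi=A_\lambda(\cdot,x),\qquad x_n=y_n[\dot x+\chi],\qquad w_n(t)=R_{\lambda_n}(t)\chi(t).$$

Both $x_n$ and $w_n$ converge weakly to $x$ in $L^p(T,X)$. For $w_n$ this follows from $H(G)(1)$ and (5), after approximating $\chi$ by simple functions. Euler's identity gives

$$p\int\Phi_{\lambda_n}(t,x_n)=\int\langle\dot x+\chi,x_n\rangle-\tfrac12|x_n(b)|^2,\qquad p\int\Phi_{\lambda_n}(t,w_n)=\int\langle\chi,w_n\rangle.$$

The second expression tends to $\int\langle\chi,x\rangle$, and the upper limit of the first is at most this number. By (4),

$$\frac{c_1}p\|x_n-w_n\|^p\le\Phi_{\lambda_n}(t,x_n)-\Phi_{\lambda_n}(t,w_n)-\langle\chi,x_n-w_n\rangle.$$

So $x_n-w_n\to0$ in $L^p(T,X)$. By (11),

$$\dot x-\dot x_n=A_{\lambda_n}(\cdot,x_n)-A_{\lambda_n}(\cdot,w_n)\to0\quad\text{in }L^q(T,X^*).$$

Thus $[w_n-x]\le[w_n-x_n]+[x_n-x]\to0$. For $h\in X^*$, (5) now yields

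$$\limsup_n[\zeta_n^h]\le C\|\chi-h\|_{L^q(T,X^*)}^{q-1}+\|x-R_\lambda(\cdot)h\|_{L^p(T,X)}.$$

Let $x\to R_\lambda(\cdot)h$ in $L^p(T,X)$ and use (11) again. Q.E.D.

We turn to the quantitative theory. Let $\nu,\theta$ be given by (3), and set

$$\kappa=\frac12+\frac{1+\gamma}{2\nu}.$$

Then $\kappa\le1$, with equality exactly in the borderline case, where $\nu=2$. Put $\ell(s)=\log(e+1/s)$ in that case and $\ell(s)=1$ otherwise. For $0<s\le1$ and $\varepsilon=s^{1/\nu}$, the definition of $\nu$ gives

$$s^\alpha\le\varepsilon^{p-1}\le\varepsilon^\gamma,\qquad s\le s^\kappa\le\varepsilon^p,\qquad s^{2\kappa}=s\,\varepsilon^{1+\gamma}.\tag{12}$$

In the next two propositions, $x_0\in X$ and $g\in L^2(T,H)$. The constants $C$ depend only on $p,\alpha,\gamma,b,c_1,c_2,c_3$, the norm of the embedding $X\to H$, and a bound for $\|x_0\|+\|g\|_{L^2(T,H)}$.

We continue solutions to $t>b$ by freezing the operator at time $b$ and setting $g=0$. Let $\mathcal X,\mathcal H,\mathcal X^*$ be the spaces $L^p(X),L^2(H),L^q(X^*)$ over $(0,\infty)$ with the measure $e^{-t}dt$. Forward shifts by at most $2$ are uniformly bounded on them.

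**Proposition 6.** *Let $A$ satisfy the conditions in $H(A)_1$, and let $\dot x+A(t,x)=g$, $x(0)=x_0$. Then for $0<s\le1$,*

$$|x(s)-x_0|^2\le Cs,\qquad\|\Delta_sx\|_{\mathcal H}\le Cs^\kappa\ell(s),\qquad\max_T|\Delta_sx|^2\le Cs^{p/\nu}\ell(s).\tag{13}$$

**Proof.** The energy inequality gives $\|x\|_{\mathcal X}\le C$. Testing with $x-x_0$ and using (4) and Young's inequality, we get

$$\frac12\frac d{dt}|x-x_0|^2\le C+|g|\,|x-x_0|.$$

Since $\int_0^s|g|\le Cs^{1/2}$, the first estimate follows.

Put $h=A(\cdot,x)$, $\varepsilon=s^{1/\nu}$ and $Q(s)=s^{-\kappa}\|\Delta_sx\|_{\mathcal H}$. Split

$$\Delta_sh(t)=\big(A(t+s,x(t+s))-A(t+s,x(t))\big)+\big(A(t+s,x(t))-A(t,x(t))\big).$$

Testing the equation for $\Delta_sx$ with $\Delta_sx$ gives

$$\frac12\frac d{dt}|\Delta_sx|^2+\frac{c_1}2\|\Delta_sx\|^p\le Cs^{\alpha q}(1+\|x\|^p)+(\Delta_sg,\Delta_sx).$$

Multiply by $e^{-t}$ and integrate. By (12),

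$$\max_T|\Delta_sx|^2+\|\Delta_sx\|_{\mathcal X}^p\le C\big(s+s^{\alpha q}+s^\kappa Q(s)\big)\le C\varepsilon^p(1+Q(s)).\tag{14}$$

The same splitting, with (11), (12) and (14), gives $\|\Delta_sh\|_{\mathcal X^*}\le C\varepsilon^\gamma(1+Q(s))^{\gamma/p}$.

Next, $\Delta_s^2x(t)=\int_0^s(\Delta_sg-\Delta_sh)(t+r)\,dr$. Pairing this identity with $\Delta_s^2x$, we find

$$\|\Delta_s^2x\|_{\mathcal H}^2\le Cs\|\Delta_s^2x\|_{\mathcal H}+Cs\|\Delta_sh\|_{\mathcal X^*}\|\Delta_sx\|_{\mathcal X}.$$

Since $1+\gamma\le p$, it follows that

$$\|\Delta_s^2x\|_{\mathcal H}^2\le Cs^{2\kappa}(1+Q(s)).\tag{15}$$

We return to first differences as in Marchaud's inequality. Let $s\le\frac12$. By the first estimate in (13),

$$\|\Delta_sx(\cdot+s)\|_{\mathcal H}^2\ge\|\Delta_sx\|_{\mathcal H}^2-\int_0^s|\Delta_sx|^2dt\ge\|\Delta_sx\|_{\mathcal H}^2-Cs^2.$$

The parallelogram law for $\Delta_sx(\cdot+s)$ and $\Delta_sx$ then gives

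$$4\|\Delta_sx\|_{\mathcal H}^2\le\|\Delta_{2s}x\|_{\mathcal H}^2+\|\Delta_s^2x\|_{\mathcal H}^2+Cs^2.$$

With (15), this becomes

$$Q(s)^2\le4^{\kappa-1}Q(2s)^2+C(1+Q(s)).$$

Given $s\in(0,1]$, choose $j\ge0$ with $2^js\in(\frac12,1]$, and let $Q^*=\max_{0\le i\le j}Q(2^is)$. Since $Q(2^js)\le C$, iteration yields

$$(Q^*)^2\le C+C(1+Q^*)\sum_{0\le i<j}4^{(\kappa-1)i}\le C\ell(s)(1+Q^*).$$

Hence $Q(s)\le C\ell(s)$, which is the second estimate. The third now follows from (14). Q.E.D.

**Proposition 7.** *Let $A$ and $B$ satisfy the conditions in $H(A)_1$, and let*

$$\dot x+A(t,x)=g=\dot y+B(t,y),\qquad x(0)=y(0)=x_0.$$

*Then $\max_T|x-y|\le Cd^\theta\ell(d)$, where $d=d(A,B)$ and the bound is read as $0$ if $d=0$.*

**Proof.** If $d=0$ the operators coincide, and if $d\ge1$ the a priori bound suffices. Otherwise define $\varepsilon,\tau\in(0,1)$ by

$$\varepsilon^{\nu+p-1-\gamma}=d,\qquad\tau=\varepsilon^\nu.$$

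Put $h=A(\cdot,x)$ and $\tilde h=B(\cdot,y)$. These functions need not take values in $H$, but their averages do, since $h^\tau=g^\tau-\tau^{-1}\Delta_\tau x$ and likewise for $\tilde h^\tau$. By (13),

$$\|h^\tau\|_{L^2(T,H)}+\|\tilde h^\tau\|_{L^2(T,H)}\le C\tau^{\kappa-1}\ell(\tau).\tag{16}$$

We first show that $(x^\tau(t),h^\tau(t))$ is almost monotonically related to the graph of $A(t,\cdot)$. For $w\in X$ and $t\le r\le t+\tau$, strong monotonicity, $H(A)_1(1)$ and Young's inequality give

$$\langle h(r)-A(t,w),x(r)-w\rangle\ge-C\tau^{\alpha q}(1+\|x(r)\|^p).$$

The mean of the left side over $r$ equals $\langle h^\tau(t)-A(t,w),x^\tau(t)-w\rangle+K(t)$, where

$$K(t)=\frac1{2\tau^2}\int_0^\tau\!\!\int_0^\tau\langle h(t+r)-h(t+r'),\,x(t+r)-x(t+r')\rangle\,dr\,dr'.$$

This identity is the one behind the transportation formula of Burachik–Sagastizábal–Svaiter [4]. With $e_x=K+C\tau^{\alpha q}(1+\|x\|^p)^\tau$, where the superscript $\tau$ again denotes the average, we obtain

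$$\langle h^\tau(t)-A(t,w),x^\tau(t)-w\rangle\ge-e_x(t)\quad\text{for all }w\in X.\tag{17}$$

Substitute $h=g-\dot x$ in $K$. For fixed $r,r'$ and $t_1\in T$, the integral over $t\in[0,t_1]$ of the integrand is at most

$$\tfrac12|x(r)-x(r')|^2+C\|\Delta_{|r-r'|}x\|_{\mathcal H}.$$

The bounds in (13) are increasing in $s$. So (12) and (13) give

$$\int_0^{t_1}e_x\,dt\le C\varepsilon^p\ell(\tau).\tag{18}$$

The analogues of (17) and (18) hold for $B,y,\tilde h$, with a function $e_y$.

Now solve both stationary problems at the midpoint $\bar h=\frac12(h^\tau+\tilde h^\tau)$. Insert $w=R_A(t)\bar h(t)$ in (17), insert $\tilde w=R_B(t)\bar h(t)$ in its analogue, and add:

$$(h^\tau-\tilde h^\tau,\,x^\tau-y^\tau)\ge(h^\tau-\tilde h^\tau,\,w-\tilde w)-2(e_x+e_y).$$

The derivative of $x^\tau-y^\tau$ is $\tilde h^\tau-h^\tau$, and $|w-\tilde w|\le d(1+|\bar h|)$. Hence

$$\frac12\frac d{dt}|x^\tau-y^\tau|^2\le2(e_x+e_y)+d\,|h^\tau-\tilde h^\tau|\,(1+|\bar h|).$$

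Also $|x^\tau(0)-y^\tau(0)|^2\le C\tau$ and $d\tau^{2\kappa-2}=\varepsilon^p$. Integrating and using (16) and (18), we get

$$\max_T|x^\tau-y^\tau|^2\le C\varepsilon^p\ell(\tau)^2.$$

By the last estimate in (13), $|x-x^\tau|^2+|y-y^\tau|^2\le C\varepsilon^p\ell(\tau)$ on $T$. Finally, $\varepsilon^{p/2}=d^\theta$, and $\tau=d$ in the borderline case. Q.E.D.

To pass to the values, we quantify the dependence of the other data on $\lambda$.

$H_1$: $\|x_0(\lambda)\|\le C$, and $a_r\in L^2(T)$ in $H(f)$. Moreover, there are a symmetric function $\rho:E\times E\to\mathbf R_+$ and functions $k_r\in L^1(T)$ such that, for $|x|,|y|\le r$ and $\|u\|_Y\le M$,

1. $|x_0(\lambda)-x_0(\lambda')|\le\rho(\lambda,\lambda')$;
2. $\|f(t,x,\lambda)-f(t,x,\lambda')\|_{\mathcal L}\le k_r(t)\rho(\lambda,\lambda')$;
3. $|L(t,x,\lambda,u)-L(t,y,\lambda',u)|\le k_r(t)\big(|x-y|+\rho(\lambda,\lambda')\big)$.

If only $A$ depends on $\lambda$, one takes $\rho=0$. Define

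$$D(\lambda,\lambda')=d(A_\lambda,A_{\lambda'})^\theta\,\ell\big(d(A_\lambda,A_{\lambda'})\big)+\rho(\lambda,\lambda').$$

For sets, let $D(F,F')=\max\{\sup_F\inf_{F'}D,\ \sup_{F'}\inf_FD\}$.

**Theorem 8.** *If $H(A)_1$, $H(f)$, $H(U)$, $H_0$, $H(L)$ and $H_1$ hold, then for every compact $E_0\subseteq E$ there is a constant $C$ such that*

$$\|x(\lambda,u)-x(\lambda',u)\|_{C(T,H)}+|J(\lambda,u)-J(\lambda',u)|\le CD(\lambda,\lambda')$$

*for all $\lambda,\lambda'\in E_0$ and $u\in S_U$. Consequently, for such $\lambda,\lambda'$ and all nonempty $F,F'\subseteq E_0$,*

$$|m_1(\lambda)-m_1(\lambda')|\le CD(\lambda,\lambda'),\qquad|v(F)-v(F')|\le CD(F,F').$$

**Proof.** Let $x=x(\lambda,u)$ and $x'=x(\lambda',u)$. Both are bounded in $C(T,H)$ by some $r$ depending only on $E_0$ and the data. Hence $g=f(\cdot,x,\lambda)u$ is bounded in $L^2(T,H)$.

Let $y$ solve $\dot y+A_{\lambda'}(t,y)=g$, $y(0)=x_0(\lambda)$. Proposition 7 gives $\max_T|x-y|\le CD(\lambda,\lambda')$. By (7),

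$$|y(t)-x'(t)|\le(1+M\|k_r\|_1)\rho(\lambda,\lambda')+M\int_0^tk\,|x-x'|\,ds.$$

Gronwall's inequality now bounds $x-x'$, and $H_1(3)$ bounds the difference of the costs. These bounds are uniform in $u$. Taking suprema over the parameters and then infima over $u$ gives the last two estimates. Q.E.D.

We now show that $\theta$ cannot be increased. The example contains a fast, weakly damped oscillator driven at resonance. A twist that is very small in the distance $d$ changes its damping by a fixed percentage.

**Theorem 9.** *Let $p\ge2$, $0<\alpha\le1$ and $0\le\gamma\le1$. There is a problem satisfying $H(G)$ and the hypotheses of Theorem 8, with $E$ compact and $f,x_0,L$ independent of $\lambda$, with the following property. For some $c>0$ and some $\lambda_n,\lambda_n'\in E$,*

$$0<d(A_{\lambda_n},A_{\lambda_n'})\to0,\qquad|m_1(\lambda_n)-m_1(\lambda_n')|\ge c\,d(A_{\lambda_n},A_{\lambda_n'})^\theta.$$

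*If $\alpha\ge(p-1)/(2p-1-\gamma)$, the operators can be taken independent of $t$.*

**Proof.** *The spaces.* Put $\varepsilon_j=2^{-j}$ and $\mu_j=\varepsilon_j^{(1-\gamma-\nu)/2}$ for $j\ge1$. Then $\mu_j^{-1}\le\varepsilon_j^{p-1}$, with equality if $\nu=2p-1-\gamma$. Let $H=\mathbf R\times\ell^2(\mathbf N,\mathbf C)$, regarded as a real Hilbert space. For $x=(y,(x_j))$ write $\xi_j=\mu_jx_j$. The norms

$$\|x\|^p=|y|^p+\sum_j|\xi_j|^p,\qquad\|h\|_*^q=|h_0|^q+\sum_j|h_j/\mu_j|^q$$

define $X$ and its dual. The embedding $X\to H$ is dense and compact.

*Two planar maps.* For $w\in\mathbf C$ and $r=|w|$, set

$$V(w)=\begin{cases}iw,&r\le1,\\ 3(r-1)w/r+i\,r(2-r)w,&1\le r\le2,\\ 3w/r,&r\ge2.\end{cases}$$

This map is bounded and Lipschitz. For $1<r<2$, the symmetric part of its Jacobian in the polar frame is

$$\begin{pmatrix}3&-r(r-1)\\-r(r-1)&3(r-1)/r\end{pmatrix},$$

which is positive semidefinite because $r^3(r-1)\le9$. In the other two regions it is $0$ and $\operatorname{diag}(0,3/r)$. So $V$ is monotone.

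For $0<\varepsilon\le1$, let $N_\varepsilon(\xi)=\max(\varepsilon,|\xi|)^{p-2}\xi$. Its Jacobian is symmetric, with eigenvalues between $\max(\varepsilon,|\xi|)^{p-2}$ and $p-1$ times this number. Hence

$$(N_\varepsilon(\xi)-N_\varepsilon(\xi'))\cdot(\xi-\xi')\ge\tfrac12\varepsilon^{p-2}|\xi-\xi'|^2+c_p|\xi-\xi'|^p.\tag{19}$$

*The operators.* Fix $n$ and abbreviate

$$\varepsilon=\varepsilon_n,\qquad\mu=\mu_n,\qquad\sigma=\tfrac18\varepsilon^{p-1-\gamma},\qquad\varpi=8\varepsilon^{-\nu}=8\mu^2\varepsilon^{\gamma-1}.$$

Let $a(\xi)=8\varepsilon^\gamma V(\xi/\varepsilon)+N_\varepsilon(\xi)$. Then

$$a(\xi)=8\varepsilon^{\gamma-1}(i+\sigma)\xi\quad\text{for }|\xi|\le\varepsilon.\tag{20}$$

Fix a smooth $\psi:\mathbf R\to[0,1]$, supported in $[\frac18,1]$ and equal to $1$ on $[\frac14,\frac12]$. For $\eta\in(0,\frac12]$, to be chosen independently of $n$, define the twist

$$\Sigma\xi=\exp\big(-i\eta\sigma\psi(|\xi|/\varepsilon)\big)\,\xi.$$

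It is bijective and preserves $|\xi|$. By (20), $a\circ\Sigma-a=8\varepsilon^{\gamma-1}(i+\sigma)(\Sigma-I)$ on all of $\mathbf C$. This difference has Lipschitz constant at most $C\eta\varepsilon^{p-2}$.

For $k=0,1$, define $A_{n,k}(t,x)$ by its components:

$$\begin{aligned}
(A_{n,k})_0&=N_1(y)-\eta\varepsilon^{p/2-1}|\xi_n|,\\
(A_{n,k})_n&=\mu\big(a(\Sigma^k\xi_n)-\tfrac12(\varepsilon^{p-1}-\mu^{-1})e^{-i\varpi t}\big),\\
(A_{n,k})_j&=\mu_j|\xi_j|^{p-2}\xi_j\qquad(j\ne0,n).
\end{aligned}$$

Let $A_\infty$ have the components $N_1(y)$ and $\mu_j|\xi_j|^{p-2}\xi_j$, $j\ge1$. Let $E$ be the one-point compactification of $\mathbf N\times\{0,1\}$.

We check $H(A)_1$. In the monotonicity pairing, the twist and the coupling term together contribute at most

$$C\eta\big(\varepsilon^{p-2}|\xi_n-\xi_n'|^2+|y-y'|^2\big)$$

in absolute value. Fix $\eta$ so small that (19) absorbs this. Then (4) holds uniformly.

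The maps $\varepsilon^\gamma V(\cdot/\varepsilon)$ are uniformly $\gamma$-Hölder, because $V$ is bounded and Lipschitz. All other terms satisfy $H(A)_1(2)$ with exponent $1$, hence also with exponent $\gamma$. The time-dependent term vanishes if $\nu=2p-1-\gamma$. Otherwise $\alpha\nu=p-1$, and its $\alpha$-Hölder constant in $X^*$ is at most $\varepsilon^{p-1}\varpi^\alpha\le8$.

To check $H(G)$, fix $h\in X^*$ and let $A_{n,k}(t,x)=h$. Then $c_p|\xi_n|^{p-1}\le|h_n|/\mu_n+\varepsilon_n^{p-1}\to0$. Comparing components, we see that $R_{n,k}(t)h\to R_\infty h$ in $X$, uniformly in $t$. This gives $H(G)$.

*The distance.* Let $A_{n,0}(t,x)=h=A_{n,1}(t,x')$ with $h\in H$. Then $\xi_n=\Sigma\xi_n'$. Since $|\xi_n|=|\xi_n'|$, all other coordinates of $x$ and $x'$ agree. If $x\ne x'$, then $\varepsilon/8\le|\xi_n|\le\varepsilon$, and (20) gives

$$|h|\ge\mu\big(\varepsilon^\gamma-\tfrac12\varepsilon^{p-1}\big)\ge\tfrac12\mu\varepsilon^\gamma,\qquad|x-x'|\le\eta\sigma\varepsilon/\mu.$$

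Therefore

$$0<d(A_{n,0},A_{n,1})\le2\eta\sigma\varepsilon^{1-\gamma}\mu^{-2}\le\varepsilon^{\nu+p-1-\gamma}.\tag{21}$$

*The values.* Take $b=1$, $Y=H$, $f=I$, $U=\{|u|\le\frac12\}$, initial state $0$, and $L=-y$. The coordinates $\xi=\xi_n$ and $y$ satisfy

$$\mu^{-2}\dot\xi+a(\Sigma^k\xi)=\tfrac12(\varepsilon^{p-1}-\mu^{-1})e^{-i\varpi t}+\mu^{-1}u_n,\qquad\dot y+N_1(y)=\eta\varepsilon^{p/2-1}|\xi|,\tag{22}$$

where $u_n$ is the $n$-th coordinate of $u$. If $|\xi|\le\varepsilon$ on $T$, then $0\le y\le1$, the second equation is linear, and

$$J=-\eta\varepsilon^{p/2-1}\int_0^1(1-e^{s-1})|\xi(s)|\,ds.\tag{23}$$

For $k=0$, choose $u_n=\frac12e^{-i\varpi t}$ and set the other coordinates of $u$ equal to zero. By (20),

$$\xi(t)=\tfrac\varepsilon2(1-e^{-\Gamma t})e^{-i\varpi t},\qquad\Gamma=\mu^2\varepsilon^{p-2}\ge\varepsilon^{-p}.$$

So (23) gives $m_1(n,0)\le-\frac12\eta\varepsilon^{p/2}(e^{-1}-\Gamma^{-1})$.

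For $k=1$ and any control, the right side of the first equation in (22) has modulus at most $\frac12\varepsilon^{p-1}$. For $\varepsilon/4\le|\xi|\le\varepsilon/2$,

$$a(\Sigma\xi)\cdot\xi=8\varepsilon^{\gamma-1}\big(\sigma\cos(\eta\sigma)+\sin(\eta\sigma)\big)|\xi|^2\ge(1+\tfrac\eta2)\varepsilon^{p-2}|\xi|^2.$$

Thus $|\xi|$ decreases whenever $\varepsilon/(2+\eta)<|\xi|<\varepsilon/2$. Since $\xi(0)=0$, we have $|\xi|\le\varepsilon/(2+\eta)$ on $T$. So (23) gives $m_1(n,1)\ge-\eta\varepsilon^{p/2}e^{-1}/(2+\eta)$.

For all large $n$ we conclude that $m_1(n,1)-m_1(n,0)\ge c\,\varepsilon^{p/2}$. By (21), this is at least $c\,d(A_{n,0},A_{n,1})^\theta$. Q.E.D.

Theorem 9 concerns the whole class $H(A)_1$. Operators with additional structure may admit better rates.

## 4. Applications

**(A)** Let $Z=(0,1)$ and $E=\mathbf N\cup\{\infty\}$. Let $a_n$, $n\in E$, be Borel functions on $T\times Z$ with values in a fixed compact subinterval of $(0,\infty)$. Consider

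$$\partial_tx-\partial_z\big(a_n(t,z)|\partial_zx|^{p-2}\partial_zx\big)=u,\qquad x|_{T\times\partial Z}=0,\qquad x(0)=x_0\in W_0^{1,p}(Z),$$

with the constraint $\|u(t,\cdot)\|_{L^2(Z)}\le1$. The cost is $\int_T\int_Z(|x-\hat x|^2+|u|^2)\,dz\,dt$, where $\hat x\in L^2(T\times Z)$. No periodicity is assumed. Suppose only that

$$\sup_{t,z}\Big|\int_0^z\big(a_n(t,s)^{1-q}-a_\infty(t,s)^{1-q}\big)\,ds\Big|\le\delta_n,\qquad0<\delta_n\to0.$$

**Theorem 10.** *If*

$$\sup_{|t-s|\le\delta_n^2}\|a_n(t,\cdot)-a_n(s,\cdot)\|_{L^\infty(Z)}\to0,$$

*then $m_1(n)\to m_1(\infty)$. If $p>2$ and the $a_n$, $n\in E$, are uniformly $\alpha$-Hölder in $t$, then*

$$|m_1(n)-m_1(\infty)|\le C\delta_n^{\theta/(p-1)},$$

*where $\theta$ is given by (3) with $\gamma=1$.*

**Proof.** Take $X=W_0^{1,p}(Z)$ and $H=Y=L^2(Z)$. The standard inequalities for $|\xi|^{p-2}\xi$ give $H(A)$, and $H(A)_1(2)$ with $\gamma=1$. The hypotheses on the other data hold with $\rho=0$.

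For $h\in H$, put $P(z)=\int_0^zh$ and $j(s)=|s|^{q-2}s$. The function $w_n=R_n(t)h$ satisfies $w_n'=a_n^{1-q}j(\beta_n-P)$ for a constant $\beta_n$ with $|\beta_n|\le\|P\|_\infty$. Set

$$\Theta=j(\beta_\infty-P),\qquad I(z)=\int_0^z(a_n^{1-q}-a_\infty^{1-q})\Theta\,ds.$$

Since $j$ is increasing, $w_n-w_\infty-I$ is monotone in $z$. Its boundary values are $0$ and $-I(1)$. Hence $\|w_n-w_\infty\|_\infty\le2\|I\|_\infty$. For any $\tilde\Theta$ of bounded variation, integration by parts gives

$$\|I\|_\infty\le\delta_n\big(\|\tilde\Theta\|_\infty+\operatorname{Var}\tilde\Theta\big)+C\|\Theta-\tilde\Theta\|_{L^1(Z)}.$$

If $h$ is a polynomial, then $\Theta$ is bounded and has a bounded number of intervals of monotonicity, uniformly in $t$. Taking $\tilde\Theta=\Theta$ gives $\sup_t|\zeta_n^h(t)|=O(\delta_n)$. Polynomials are dense in $X^*$, so Proposition 2 and Theorem 4 give the first assertion.

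If $|h|\le1$, extend $h$ by zero. Since $j$ is $(q-1)$-Hölder, Jensen's inequality gives $\|\Theta(\cdot+s)-\Theta\|_{L^1(Z)}\le Cs^{q-1}$. Taking for $\tilde\Theta$ the average of $\Theta$ with step $\delta_n$, we get $\|I\|_\infty\le C\delta_n^{q-1}$. By homogeneity, $d(A_n,A_\infty)\le C\delta_n^{q-1}$. Theorem 8 gives the second assertion. Q.E.D.

**(B)** In periodic homogenization it is classical that the limit can change when the time scale equals the square of the space scale [3]. The following elementary version of that resonance shows that (10) is sharp.

Take the spaces of Theorem 9 with $p=2$. Let $E=\mathbf N\cup\{\infty\}$, $\delta_n=\mu_n^{-1}$ and $0<\eta\le\frac12$. Define $x=R_n(t)h$ by

$$y=h_0+\eta\operatorname{Re}\big(e^{-i\mu_n^2t}h_n/\mu_n\big),\qquad\xi_n=h_n/\mu_n+\eta e^{i\mu_n^2t}h_0,\qquad\xi_j=h_j/\mu_j\ \ (j\ne n).$$

Define $R_\infty$ by the same formulas with $\eta=0$. These maps $X^*\to X$ are linear, symmetric, uniformly bounded and uniformly positive definite. Their inverses $A_n$ satisfy

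$$d(A_n,A_\infty)\le\eta\delta_n,\qquad\Omega_n(\tau)\le C\eta\,\tau/\delta_n^2.$$

In particular, $H(G)(1)$ holds.

Let $e_n$ be the $n$-th coordinate vector. For $h=(1,0)$ the corrector is $\zeta_n^h=\eta\mu_n^{-1}e^{i\mu_n^2t}e_n$. Choose $\phi\in C_c^\infty(0,b)$ with $\int\phi=1$. The functions $\varphi_n=-i\phi\,\mu_n^{-1}e^{i\mu_n^2t}e_n$ are bounded in $W$, and $\int\langle\dot\varphi_n,\zeta_n^h\rangle\,dt=\eta$. So $H(G)(2)$ fails. By Theorem 5, $m_1$ is discontinuous for some admissible data independent of $n$.

Consequently, the second condition in (10) cannot be replaced by the requirement that $\Omega_{\lambda_n}(\delta_n^2)$ stay below a fixed positive number. Nor can it be replaced by $\Omega_{\lambda_n}(\tau_n)\to0$ for every $\tau_n=o(\delta_n^2)$.

## References

[1] H. Attouch, A. Moudafi and H. Riahi, Quantitative stability analysis for maximal monotone operators and semi-groups of contractions, *Nonlinear Anal.* **21** (1993), 697–723.

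[2] E. Balder, Necessary and sufficient conditions for $L^1$-strong-weak lower semicontinuity of integral functionals, *Nonlinear Anal.* **11** (1987), 1399–1404.

[3] A. Bensoussan, J.-L. Lions and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, Amsterdam 1978.

[4] R. Burachik, C. Sagastizábal and B. Svaiter, $\varepsilon$-enlargements of maximal monotone operators: theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht 1999, 25–43.

[5] F. Colombini and S. Spagnolo, Sur la convergence de solutions d'équations paraboliques, *J. Math. Pures Appl.* **56** (1977), 263–305.

[6] J. Du, B. Mordukhovich and S. Zeng, Sensitivity analysis and robust optimal control for coupled evolution inclusions with state-dependent maximal monotone operators, arXiv:2607.02339 (2026).

[7] J. Geng and Z. Shen, Homogenization of parabolic equations with non-self-similar scales, *Arch. Ration. Mech. Anal.* **236** (2020), 145–188.

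[8] A. Kolpakov, $G$-convergence of a class of evolution operators, *Siberian Math. J.* **29** (1988), 233–244.

[9] A. Pankov, *G-Convergence and Homogenization of Nonlinear Partial Differential Operators*, Kluwer, Dordrecht 1997.

[10] N. S. Papageorgiou, Optimization of parametric controlled nonlinear evolution equations, *Yokohama Math. J.* **42** (1994).

[11] N. S. Papageorgiou, V. D. Rădulescu and D. D. Repovš, Sensitivity analysis for optimal control problems governed by nonlinear evolution inclusions, *Adv. Nonlinear Anal.* **6** (2017), 199–235.

[12] N. Svanstedt, $G$-convergence of parabolic operators, *Nonlinear Anal.* **36** (1999), 807–842.

[13] E. Zeidler, *Nonlinear Functional Analysis and its Applications II*, Springer-Verlag, New York 1990.
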